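# The sample complexity of graph structure learning for stable processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many increments of a multivariate stable process are needed to recover the conditional independence graph of its jumps. The Lévy measure is not restricted to a parametric family. The marginal stability indices are unknown and may differ, and an unknown Brownian part is allowed. Suppose that the graph has $d$ nodes and bounded degree, that the interactions are $\beta$-smooth and of order $q$, that every edge has strength at least $\kappa$, and that the indices are at most $\alpha$. Then the minimax sample size is of order $\kappa^{-2-(\alpha+q-1)/\beta}\log(d/\kappa)$. For Ising–Hüsler–Reiss processes it is of order $\kappa^{-2}\log d$, as for Gaussian graphical models. Neither result needs an incoherence condition. The upper bounds rest on a small-time extrapolation of arbitrary order. The lower bounds quantify the information that is lost when jumps are summed.

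## 1. Introduction

A multivariate Lévy process $\mathbf L$ is the sum of a Brownian motion with drift and an independent jump process $\mathbf J$. All dependence between the jumps of its $d$ components is contained in the Lévy measure $\Lambda$, which for large $d$ can only be handled under structural assumptions. Engelke, Ivanovs and Thøstesen (2024) attach to $\mathbf J$ a graph $G=(V,E)$ on $V=\{1,\dots,d\}$ through
$$
(i,j)\notin E\quad\Longleftrightarrow\quad J_i\perp J_j\mid \mathbf J_{V\setminus\{i,j\}},\tag{1.1}
$$
where one conditions on entire paths. They show that $G$ can be learned from discrete observations when it is a tree.

Brück, Engelke and Volgushev (2026) treat general graphs for processes whose margins are stable with possibly different indices. They introduce the Ising–Hüsler–Reiss (IHR) family, in which $G$ is the joint support of a precision matrix $\Theta$ and a matrix $\Psi$ of Ising parameters. They prove consistent graph recovery within this family, in fixed dimension and under an incoherence condition. To our knowledge, there is no guarantee for general graphs in growing dimension or outside this family, and there is no lower bound.

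The difficulty is that the graph describes single jumps, whereas each observed increment is a sum of infinitely many. Existing methods follow extreme value statistics and use the largest increments as proxies for jumps; see Engelke, Lalancette and Volgushev (2021). The resulting bias limits the error bound of Brück et al. (2026) to a rate slower than $n^{-1/3}$. General deconvolution methods give only logarithmic rates when the characteristic function decays exponentially (Neumann and Reiß, 2009). Estimators of the spectral measure of a stable law, such as that of Pivato and Seco (2003), concern a fixed dimension.

In this work we find the minimax sample size $n^*$ for graph recovery. We consider stable Lévy measures with a positive density whose graph has bounded degree, subject only to local regularity conditions. The log-density has smoothness $\beta$ and interactions of order $q$, where the largest admissible $q$ imposes no restriction. The strength of an edge is a log odds ratio. If all edges have strength at least $\kappa$ and all indices are at most $\alpha$, we prove that
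$$
n^*\asymp\kappa^{-2-(\alpha+q-1)/\beta}\,\log(d/\kappa).\tag{1.2}
$$
Without $\alpha$, this exponent is that of uniform estimation of a function of $q-1$ variables (Stone, 1982). Observing sums of jumps thus costs exactly $\alpha$ additional dimensions. Informally, a feature of width $h$ in the jump distribution is visible only when one jump exceeds the others by a factor $1/h$, which has probability of order $h^\alpha$. For IHR processes the cost disappears, and we obtain
$$
n^*\asymp\kappa^{-2}\log d.\tag{1.3}
$$

Our first tool is a small-time approximation. By self-similarity, a single low-frequency sample can be rescaled to any sampling frequency. We show that a fixed signed combination of the laws of rescaled partial sums reproduces the Lévy density as accurately as its smoothness permits. First-order approximations are due to Bücher and Vetter (2013) and Brück et al. (2026), and univariate expansions to Figueroa-López and Houdré (2009), whose separation of small and large jumps we use. Corrections by convolution powers are known from decompounding (Buchmann and Grübel, 2003; Duval, 2013), and leading bias terms in multivariate extremes are removed by Fougères, de Haan and Mercadier (2015). Our bound is uniform even over margins whose Lévy measure is close to singular, which cannot be avoided on large graphs.

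We then estimate the interactions by a minimum distance form of marginal integration (Linton and Nielsen, 1995), so that the exponent depends on $q$ rather than on the degree. The final search over neighborhoods follows Bresler, Mossel and Sly (2013).

For the lower bounds, comparing jump processes is useless, because distinct stable Lévy measures give singular laws on path space. We instead reveal the paths of all components but one and analyze the remaining random series.

## 2. Background

We write $\mathrm{ne}(i)$ for the neighbors of $i$ and $\mathrm{cl}(i)=\mathrm{ne}(i)\cup\{i\}$. For vectors, $|\cdot|$ is the maximum norm. The Hölder norm $\|\cdot\|_{C^\beta}$ controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Throughout, $\theta$ is a fixed smooth probability density supported in $[-1,1]$ with $\theta(0)\theta''(0)\neq0$.

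### 2.1. Stable processes

A Lévy process with triplet $(\tau,\Sigma,\Lambda)$ satisfies
$$
\log \mathbb E e^{\mathrm i u^\top \mathbf L(1)}=\mathrm iu^\top\tau-\tfrac12u^\top\Sigma u+\int\Big(e^{\mathrm iu^\top x}-1-\mathrm i\sum_{i}u_ix_i\mathbf 1_{\{|x_i|\le1\}}\Big)\Lambda(dx).
$$
With this truncation, the margin $\mathbf L_U$ has triplet $(\tau_U,\Sigma_U,\Lambda_U)$. For indices $\alpha_i\in(0,2)$, let $T_tx=(t^{1/\alpha_i}x_i)_{i}$. We call $\Lambda$ *stable* if $\Lambda(T_tA)=t^{-1}\Lambda(A)$ for all $t>0$ and all Borel sets $A$. Then $\Lambda(\pm x_i>u)=c_i^\pm u^{-\alpha_i}$ for constants $c_i^\pm$.

We mostly use the logarithmic coordinates
$$
z_i=(o_i,y_i)=(\operatorname{sgn}x_i,\ \alpha_i\log|x_i|).
$$
We assume that $\Lambda$ has a positive continuous density $\ell(z)$ in these coordinates. Its margins are $\ell_U$, and $\lambda$ is the density in the original coordinates. Stability means that
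$$
\ell(o,y+u\mathbf 1)=e^{-u}\ell(o,y),\qquad u\in\mathbb R.\tag{2.1}
$$
In any dimension, $Q_r=\{z:|y|\le r\}$, with all signs allowed. Hölder norms of functions of $z$ are taken in $y$ and maximized over the signs.

### 2.2. Lévy graphical models

By Engelke, Ivanovs and Thøstesen (2024, Theorem 4.3) and Engelke, Ivanovs and Strokorb (2022, Theorem 4.6), the conditional independence in (1.1) holds if and only if $\ell$ is the product of a function of $z_{V\setminus\{i\}}$ and a function of $z_{V\setminus\{j\}}$. The graph is connected. Indeed, if $\ell$ factorized over two groups of nodes, finiteness of the marginal densities would make both factors integrable, whereas $\Lambda$ has infinite mass.

Given points $z$ and $z'$, let $z^i$, $z^j$ and $z^{ij}$ arise from $z$ by taking the indicated coordinates from $z'$. For a function $F$, put
$$
\kappa_{ij}(F)=\sup_{z,z'\in Q_1}\big|F(z)-F(z^i)-F(z^j)+F(z^{ij})\big|.
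$$
The *strength* of a pair is the maximal log odds ratio $\kappa_{ij}=\kappa_{ij}(\log\ell)$. It vanishes for $(i,j)\notin E$.

**Example 2.1.** Let $\tilde y_i=y_i-\log c_i^{o_i}$. The IHR model of Brück et al. (2026) is given by
$$
\log\ell(z)=\text{const}-\tfrac12\tilde y^\top\Theta\tilde y+b^\top\tilde y+\sum_{i\ne j}\psi_{ij}o_io_j .\tag{2.2}
$$
Here $\Theta$ is a Hüsler–Reiss precision matrix with variogram $\Gamma$, so that $\Theta\mathbf 1=0$. The vector $b$ is such that, given the signs and $y_k$, the differences $\tilde y_j-\tilde y_k$ are jointly normal with means $-\Gamma_{jk}/2$ and variances $\Gamma_{jk}$ (Engelke and Hitz, 2020). The edges are the pairs with $\Theta_{ij}\ne0$ or $\psi_{ij}\neq0$.

## 3. Sparse stable processes and their sample complexity

Fix $\alpha\in(0,2)$, integers $s\ge3$ and $2\le q\le s$, a smoothness $\beta>q/2$, and $M\ge1$. Positive constants $c,C,C_1,\dots$ depend only on these five numbers, and never on $d$, $n$ or $\kappa$. We take $d\ge s+2$.

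**Assumption 3.1.** The Lévy measure is stable with positive continuous density $\ell$, and the following hold for all $i\in V$.

(i) $1/M\le\alpha_i\le\alpha$, $\ 1/M\le c_i^\pm\le M$, $\ |\tau_i|\le M$ and $\Sigma_{ii}\le M$.

(ii) $|\mathrm{ne}(i)|\le s$, and on each orthant $\log\ell$ is a sum of functions of at most $q$ of the variables $y_1,\dots,y_d$.

(iii) There is a function $H_i(z_{\mathrm{cl}(i)})$ such that $\log\ell-H_i$ does not depend on $z_i$, and $\|H_i\|_{C^\beta(Q_r)}\le Mr^M$ for all $r\ge1$.

(iv) $\int_{\{|x_i|>1\}}e^{|y_i-y_j|/M}\,d\Lambda\le M$ for all $j\in\mathrm{ne}(i)$.

A connected graph with degrees at most $s$ and $d\geq s+2$ has no clique of size $s+1$. By the Hammersley–Clifford theorem, the second part of (ii) is therefore automatic when $q=s$. Conditions (iii) and (iv) are local, and distant components may be arbitrarily close to independent. On a tree, for instance, $\ell$ is the product of the bivariate edge densities divided by powers of the univariate ones, so these are conditions on the edge densities only.

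**Definition 3.1.** The class $\mathcal S(d,\kappa)$ consists of the processes that satisfy Assumption 3.1 and have $\kappa_{ij}\ge\kappa$ on every edge.

The class $\mathcal H(d,\kappa)$ consists of the processes with IHR Lévy measure that satisfy (i), have degrees at most $s$, and have $\Gamma_{ij}\le M$ and $\kappa\le|\Theta_{ij}|\vee|\psi_{ij}|\le M$ on every edge.

We observe $\mathbf L(1),\dots,\mathbf L(n)$. Another fixed step size only changes the constants in (i) and (iv). For a class of processes, let $n^*$ be the smallest $n$ for which some estimator satisfies $\mathbb P(\widehat G\neq G)\le1/4$ on the whole class.

**Theorem 3.1.** *Let $M\ge M_0(\alpha,\beta,s)$. There is $\kappa_0>0$ such that, for all $d\ge s+2$ and $0<\kappa\le\kappa_0$,*
$$
c\,\kappa^{-2-(\alpha+q-1)/\beta}\log(d/\kappa)\ \le\ n^*\big(\mathcal S(d,\kappa)\big)\ \le\ C\,\kappa^{-2-(\alpha+q-1)/\beta}\log(d/\kappa).
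$$

**Theorem 3.2.** *Let $M\ge2\vee\alpha^{-1}$. For all $d\ge s+2$ and $0<\kappa\le1/2$,*
$$
c\,\kappa^{-2}\log d\ \le\ n^*\big(\mathcal H(d,\kappa)\big)\ \le\ C\,\kappa^{-2}\log d .
$$

The upper bounds hold for every $M$ and follow from Theorems 4.2 and 4.3. The lower bounds are derived in Section 5 from pure jump processes with known, identical margins. Unknown margins and an unknown Brownian part therefore affect only the constants.

## 4. Estimation

### 4.1. A small-time approximation of arbitrary order

The process $T_t\mathbf L_U$ has Lévy measure $t\Lambda_U$. Its logarithmic coordinates at time $j$ are
$$
Z_t(j)=\big(\operatorname{sgn}L_i(j),\ \alpha_i\log|L_i(j)|+\log t\big)_{i\in U}.
$$
Threshold methods approximate $\int\phi\,\ell_U$ by $t^{-1}\mathbb E\phi(Z_t(1))$, which is a first difference in the time variable $j$. We use Newton's forward difference formula instead, with
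$$
N=\lceil2M(\beta+q)\rceil,\qquad\omega_j=\frac{(-1)^{j-1}}{j}\binom{2N}{j},\quad j=1,\dots,2N.
$$

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $|U|\le2s+1$, $h\in(0,1]$ and $t=h^\alpha$. For every bounded measurable $\phi$ supported in $Q_8$,*
$$
\Big|\frac1t\sum_{j=1}^{2N}\omega_j\,\mathbb E\phi(Z_t(j))-\int\phi\,\ell_U\Big|\le C\big(h^\beta\|\phi\|_1+h^{\beta+q}\|\phi\|_\infty\big),\tag{4.1}
$$
$$
\max_{1\le j\le2N}\ \frac1t\,\mathbb E|\phi(Z_t(j))|\le C\big(\|\phi\|_1+h^{\beta+q}\|\phi\|_\infty\big).\tag{4.2}
$$

The proof is in Appendix B. No smoothness of $\phi$ is required.

### 4.2. Estimation of the graph structure

We first describe the objects to be estimated. Let $2\le|U|\le2s+1$ and $k=|U|-1$. Fix a smooth $\chi:\mathbb R^k\to[0,1]$ that equals one on $[-5,5]^k$ and vanishes outside $[-6,6]^k$. For a node $a\in U$ and an orthant $o$, define the *profile*
$$
f_{U,a,o}(v)=\chi(v)\,\ell_U(o,y)\big|_{y_a=0,\ y_{U\setminus \{a\}}=v},
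$$
and let
$$
m(U)=\min_{a,o}\ \min_{|v|\le5}f_{U,a,o}(v).
$$
We view profiles as functions on the torus $(\mathbb R/14\mathbb Z)^k$, with Fourier coefficients $\tilde f(\xi)$. With $\varepsilon=(\beta-q/2)/2$, let
$$
\|f\|_{\mathbb A}=\sum_{\xi\in\mathbb Z^k}(1+|\xi|)^\varepsilon|\tilde f(\xi)|,\qquad
\mathcal F=\{f\ge0:\ \|f\|_{C^\beta}+\|f\|_{\mathbb A}\le C_1\}.
$$

Let $\mathsf S_b$ be the operator that averages a function over shifts of $y_b$ with density $\theta$, and let $\mathsf S_D=\prod_{b\in D}\mathsf S_b$. Define
$$
\Pi=\sum_{B\subset U,\,|B|\le q}\mathsf S_{U\setminus B}\prod_{b\in B}(I-\mathsf S_b)=\sum_{A\subset U,\,|A|\le q}c_A\,\mathsf S_{U\setminus A},
$$
where the integers $c_A$ are obtained by expanding the products.

**Lemma 4.1.** *Under Assumption 3.1 there are constants $C_1$ and $\delta_1\ge\delta_2>0$ with the following properties.*

(a) *$\|\ell_U\|_{C^\beta(Q_8)}\le C$, and all profiles belong to $\mathcal F$.*

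(b) *$m(\mathrm{cl}(i))\ge\delta_1$. If $i\in U$, $|U|\le s+1$ and $m(U)\ge\delta_1/4$, then $m(U\cup\mathrm{ne}(i))\ge\delta_2$.*

(c) *If $\mathrm{cl}(i)\subset U$ and $j\in U\setminus\{i\}$, then $\kappa_{ij}(\Pi\log\ell_U)=\kappa_{ij}(\log\ell_U)=\kappa_{ij}$.*

The estimator depends on a bandwidth $h$, with $t=h^\alpha$, and on a threshold $\rho$.

*Step 1: integrals.* We have $\zeta_i(u):=-\log|\mathbb Ee^{\mathrm iuL_i(1)}|=\Sigma_{ii}u^2/2+\sigma_i|u|^{\alpha_i}$ with $c\le\sigma_i\le C$. Hence
$$
2^{\alpha_i}=\frac{4\zeta_i(2)-\zeta_i(4)}{4\zeta_i(1)-\zeta_i(2)}.\tag{4.3}
$$
In the spirit of Press (1972), define $\widehat\alpha_i$ by inserting the empirical characteristic function of the first half of the increments. Set $\widehat\alpha_i=\alpha$ if this is undefined.

Cut the second half into $n'=\lfloor n/(4N)\rfloor$ blocks of $2N$ increments. Let $\widehat Z_l(j)$ be defined as $Z_t(j)$, using $\widehat\alpha_i$ and the sum of the first $j$ increments of block $l$. Put
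$$
\widehat\Lambda(\phi)=\frac1{n't}\sum_{l=1}^{n'}\sum_{j=1}^{2N}\omega_j\,\phi(\widehat Z_l(j)).
$$

*Step 2: profiles.* Let $D$ be the de la Vallée Poussin kernel of order $\lceil 1/h\rceil$ on $\mathbb R/14\mathbb Z$. Let $\mathcal P_h$ be the set of trigonometric polynomials
$$
P(v)=\prod_{b\in B}D(u_b-v_b)\prod_{b\notin B}e^{2\pi\mathrm i\xi_bv_b/14}.
$$
Here $B\subset U\setminus\{a\}$ has at most $q-1$ elements, the $\xi_b$ are integers with $|\xi_b|\le4/h$, and the $u_b$ lie on an equispaced grid of $\lceil h^{-\beta}\rceil$ points. Define $\phi_P$ to be zero off the orthant $o$, and on that orthant let
$$
\phi_P(z)=\theta(y_a)e^{y_a}(\chi P)(y_{U\setminus \{a\}}-y_a\mathbf 1).
$$
By (2.1), $\int\phi_P\,\ell_U=\int f_{U,a,o}P$. Let $\widehat f_{U,a,o}$ minimize
$$
\max_{P\in\mathcal P_h}\Big|\int fP-\widehat\Lambda(\phi_P)\Big|
$$
over the compact convex set $\mathcal F$, with ties broken by least $L^2$ norm. Let $\widehat m(U)$ be the corresponding version of $m(U)$.

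*Step 3: interactions.* Call $U$ *retained* if $\widehat m(U)\ge\delta_2/2$. For such $U$, put $\widehat\ell_{U,a}(o,y)=e^{-y_a}\widehat f_{U,a,o}(y_{U\setminus \{a\}}-y_a\mathbf 1)$ and, on $Q_1$,
$$
\widehat F_U=\sum_{|A|\le q}c_A\,\mathsf S_{U\setminus A}\log\widehat\ell_{U,a(A)},
$$
where $a(A)=\min A$ and $a(\emptyset)=\min U$.

*Step 4: neighborhoods.* A set $S\subset V\setminus\{i\}$ with $1\le|S|\le s$ is *admissible* for $i$ if $\widehat m(S\cup\{i\})\ge\delta_1/2$ and
$$
\kappa_{ij}(\widehat F_U)\le\rho\quad\text{for all retained }U\supset S\cup\{i\}\text{ and all }j\in U\setminus(S\cup\{i\}).
$$
The graph $\widehat G$ joins $i$ to the nodes that lie in all of its admissible sets.

**Theorem 4.2.** *There are constants $h_0$ and $C_2$ such that, for $h\le h_0$, $\rho=C_2h^\beta$ and every process in $\mathcal S(d,\kappa)$ with $\kappa>2\rho$,*
$$
\mathbb P(\widehat G\ne G)\le C(d/h)^{C}\exp\big(-c\,n\,h^{2\beta+\alpha+q-1}\big).
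$$

The proof is in Appendix C. Taking $h$ to be a small multiple of $\kappa^{1/\beta}$ gives the upper bound in Theorem 3.1. The estimator solves $O(d^{2s+1})$ convex problems, each in a number of variables $v$ that does not depend on $d$.

### 4.3. Estimation of Ising–Hüsler–Reiss processes

For IHR processes we run Steps 1 and 2 with a constant bandwidth, and use them only to compute $\widehat m$. In Step 3 we fit the parametric form of $\ell_U$ to finitely many values of the empirical characteristic function, as in Feuerverger and McDunnough (1981). The parameters $\Theta_{ij}$ and $\psi_{ij}$ can then be read off the fit on $\mathrm{cl}(i)$, so the Ising partition function is never needed. Details are in Appendix C.

**Theorem 4.3.** *There are estimators $\widehat G$, $\widehat\Theta$ and $\widehat\Psi$ such that, on $\mathcal H(d,\kappa)$ and for $0<u\le\kappa\le 1$,*
$$
\mathbb P\Big(\widehat G\ne G\ \text{ or }\ \max_{i\neq j}\big(|\widehat\Theta_{ij}-\Theta_{ij}|\vee|\widehat\psi_{ij}-\psi_{ij}|\big)>u\Big)\le Cd^{C}e^{-cnu^2}.
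$$

## 5. Lower bounds

In this section $\alpha_i=\alpha$, $c_i^\pm=1$, $\tau=0$ and $\Sigma=0$.

Let $q'=q\vee3$ and $K=\lfloor d/q'\rfloor$. Take a path on $d-K$ nodes and mark $K$ disjoint stretches of $q'-1$ consecutive nodes. Attach a new leaf to the first node of each stretch. A stretch together with its leaf is a *group*. Within a given group we call the leaf $1$ and the other nodes $2,\dots,q'$, in order.

The null model $\ell_0$ is the IHR model on this tree with $\Psi=0$ and $\Gamma_{ij}=1$ on the edges. Given $z_2$, the other signs and the differences of $y$ along edges directed away from node $2$ are all independent. The signs are uniform and the differences are $N(-1/2,1)$. In particular $\xi=x_1/|x_2|$ has a symmetrized lognormal density $g$, given all other coordinates. Let $\mathbb P_0$ be the law of one increment.

Let $\mathcal B$ be a maximal $3h$-separated subset of $[1,5/4]$. For $b\in\mathcal B$ define
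$$
\ell_b=\ell_0\,\big\{1+h^\beta o_3\,w\,\eta_b(\xi)\big\},\qquad 
w=\prod_{l=3}^q\theta\Big(\frac{y_l-y_2}h\Big),\qquad
\eta_b(\xi)=\frac{\theta''((\xi-b)/h)}{g(\xi)},\tag{5.1}
$$
where $w=1$ if $q=2$. Let $\mathbb P_b$ be the corresponding law of one increment.

**Proposition 5.1.** *Let $M\ge M_0(\alpha,\beta,s)$ and let $h$ be small enough.*

(a) *The null model and the models (5.1) belong to $\mathcal S(d,ch^\beta)$. The graph of $\ell_b$ is the tree with the chosen group completed to a clique.*

(b) *The densities $R_b=d\mathbb P_b/d\mathbb P_0$ exist. With $\epsilon_h=Ch^{2\beta+\alpha+q-1}$, for all real numbers $a_b$,*
$$
\mathbb E_0\Big(\sum_{b\in\mathcal B}a_b(R_b-1)\Big)^2\le\epsilon_h\sum_{b\in\mathcal B}a_b^2 .
$$

For the parametric bound, take $q'=3$. Modify the null model by giving $y_1-y_2$ and $y_3-y_2$ correlation $\kappa$. The result is an IHR model with $\Psi=0$ and
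$$
\Theta_{13}=-\frac{\kappa}{1-\kappa^2},\qquad \Theta_{12}=\Theta_{23}=-\frac1{1+\kappa},\qquad \Gamma_{13}=2-2\kappa .
$$
The other edges are unchanged. Both this model and the null model lie in $\mathcal H(d,\kappa)$ under the conditions of Theorem 3.2. Let $\mathbb P_\kappa$ be the law of one increment.

**Proposition 5.2.** *For $\kappa\le1/2$ we have $\mathrm{KL}(\mathbb P_\kappa\,\|\,\mathbb P_0)\le C\kappa^2$.*

Both propositions are proved in Appendix D.

*Proof of the lower bounds in Theorems 3.1 and 3.2.* We use Fano's inequality in the following form (Tsybakov, 2009, Chapter 2). Suppose $K$ laws of the sample have distinct graphs and divergence at most $I$ from a common law. Then every estimator errs with probability at least $1-(I+\log2)/\log K$ under one of them.

For Theorem 3.1, choose $h\asymp\kappa^{1/\beta}$ so that all models in Proposition 5.1 lie in $\mathcal S(d,\kappa)$. Suppose first that $d\ge1/h$, so that $K>16$ when $\kappa_0$ is small. Take one alternative for each group. Part (b) gives $\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le\epsilon_h$. Hence the error exceeds $1/4$ whenever $n\epsilon_h\le\frac12\log K$.

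If $d<1/h$, fix one group and use the mixture method (Ingster and Suslina, 2003). By (b), the matrix $\mathsf G_{bb'}=\mathbb E_0(R_b-1)(R_{b'}-1)$ has operator norm at most $\epsilon_h$. Its $m$th entrywise power is a principal submatrix of $\mathsf G^{\otimes m}$, so it has norm at most $\epsilon_h^m$. Therefore
$$
\chi^2\Big(\frac1{|\mathcal B|}\sum_b\mathbb P_b^{\otimes n},\ \mathbb P_0^{\otimes n}\Big)=\frac1{|\mathcal B|^2}\sum_{b,b'}\big\{(1+\mathsf G_{bb'})^n-1\big\}\le\frac{e^{n\epsilon_h}}{|\mathcal B|}.
$$
Since $|\mathcal B|\ge c/h$, the right side tends to zero with $h$ if $n\epsilon_h\le\frac12\log|\mathcal B|$. All alternatives have a graph different from the tree, so the error again exceeds $1/4$. In both cases $n^*\ge c\,\epsilon_h^{-1}\log(d/h)$, as claimed.

For Theorem 3.2, combine Proposition 5.2 with Fano's inequality if $K>16$. For $K\le16$, use Pinsker's inequality with a single alternative. ∎

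## 6. Conclusion

The graph of a sparse stable process can be recovered from a number of low-frequency increments that is logarithmic in the dimension, without a parametric model. The summation of jumps adds $\alpha$ to the effective dimension of the interactions, and in the IHR family it costs only a constant factor.

Our estimators are designed to establish these rates. They use the constants of the class, their running time is of order $d^{2s+1}$, and we have not tracked how the constants depend on $s$. Faster and adaptive procedures, growing degrees and the range $\beta\le q/2$ remain open.

## Appendix A. Further properties of sparse stable Lévy measures

Assumption 3.1 is in force. Note that $\beta>1$, so Hölder norms control Lipschitz constants. For $1\le|A|\le2s+1$, put
$$
W_A=1+\sum_{i\in A}\sum_{j\in\mathrm{ne}(i)}|y_i-y_j|.
$$

**Lemma A.1.** *Let $r,p>0$.*

(a) *$\int_{\{y_i\ge-r\ \forall i\in A\}}W_A^p\,d\Lambda\le C_{r,p}$.*

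(b) *Fix all signs and $y_{V\setminus A}$, and let $y_A$ range over a rectangle $B$ with sides at most $r$. For each point $z^0$ obtained in this way, $\|\log\ell-\log\ell(z^0)\|_{C^\beta(B)}\le C_rW_A(z^0)^M$.*

(c) *Let $B\subset\mathbb R^A$ be a cube of side $r$. Let $F$ be a real function with $\|F-F_0\|_{C^\beta(B)}\le J$ for some constants $F_0$ and $J\ge1$. Then $\|e^F\|_{C^\beta(B)}\le C_rJ^{\lceil\beta\rceil+|A|}\int_Be^F$.*

*Proof.* By (2.1) and Assumption 3.1(iv), every edge satisfies
$$
\int_{\{y_i\ge-r\}}e^{|y_i-y_j|/M}d\Lambda\le Me^r.\tag{A.1}
$$
This gives (a).

For (b), pass from $z^0$ to $z$ one coordinate at a time. The change in $\log \ell$ caused by coordinate $i$ is a difference of two values of $H_i$. By (2.1), this change is unaffected if all $y$-coordinates are first shifted by $-y_i^0$. After the shift, both arguments of $H_i$ lie in $Q_{r+W_A(z^0)}$, so Assumption 3.1(iii) applies.

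For (c), the chain rule gives $\|e^F\|_{C^\beta(B)}\le C_rJ^{\lceil\beta\rceil}\max_Be^F$. Moreover $F\ge\max_B F-1$ on a subcube of side $c_r/J$. ∎

*Proof of Lemma 4.1.* (a) Fix the signs in $U$ and $w=z_{V\setminus U}$. Let $F(y_U)=\log\ell(o,y_U,w)$ on $B=[-8,8]^U$, and let $J=C\min_BW_U^M$. By Lemma A.1(b) and (c), $\|F-F(0)\|_{C^\beta(B)}\le J$ and
$$
\|e^F\|_{C^\beta(B)}\le C\int_BW_U^{C}e^F.
$$
Integrating over $w$ and using Lemma A.1(a) bounds the Hölder norms of $\ell_U$ and of the profiles.

The norm $\|\cdot\|_{\mathbb A}$ is submultiplicative. For a periodic function of at most $q$ variables, Bernstein's argument gives $\|f\|_{\mathbb A}\le C\|f\|_{C^\beta}$. Indeed, by the Cauchy–Schwarz inequality and Parseval's identity, the frequencies of size about $2^l$ contribute at most $C2^{l(\varepsilon+q/2-\beta)}\|f\|_{C^\beta}$.

Restrict $F$ to the slice $y_a=0$. By Assumption 3.1(ii),
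$$
F(v)-F(0)=\sum_{1\le|A|\le q}F_A(v_A),\qquad F_A(v_A)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}F(v_{A'},0),
$$
and $\|F_A\|_{C^\beta}\le CJ$. Make each $F_A$ periodic by multiplying it by a smooth cutoff in $v_A$ that equals one on $[-6,6]^A$.

Let $F^*$ be the maximum of $F$ on $B$. Choose a Schwartz function $\Phi$ such that $e^u=\int\Phi(\sigma)e^{\mathrm i\sigma u}d\sigma$ for all $u\le0$. Then
$$
\chi e^F=e^{F^*}\chi\int\Phi(\sigma)e^{\mathrm i\sigma(F(0)-F^*)}\prod_Ae^{\mathrm i\sigma F_A}\,d\sigma .
$$
Each factor satisfies $\|e^{\mathrm i\sigma F_A}\|_{\mathbb A}\le C(1+|\sigma|J)^{\lceil\beta\rceil}$. Together with Lemma A.1(c), this gives
$$
\|\chi e^F\|_{\mathbb A}\le CJ^Ce^{F^*}\le C\int_BW_U^Ce^F.
$$
Integrating over $w$ completes the proof of (a).

(b) Let $i\in U$, $1\le|U|\le s+1$ and $\Lambda(z_U\in Q_1)\ge\delta$. Put $U'=U\cup\mathrm{ne}(i)$. We claim that $m(U')\ge\delta'$ for some $\delta'>0$ that depends only on $\delta$ and the class.

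Let $U''$ consist of $U'$ and all its neighbors. By (A.1), every edge $(a,b)$ satisfies
$$
\Lambda(y_a\ge-r,\ |y_a-y_b|>u)\le Me^{r-u/M}.
$$
Apply this first to the edges at $i$, and then to the edges at $U'$. We obtain $r=r(\delta)\ge5$ with $\Lambda(z_{U''}\in Q_r)\ge\delta/2$.

On this set, Assumption 3.1(iii) shows that moving $z_{U'}$ within $Q_r$ changes $\log\ell$ by at most $2|U'|Mr^M$. Integrating out the other coordinates gives
$$
\ell_{U'}\ge e^{-2|U'|Mr^M}(4r)^{-|U'|}\,\delta/2\quad\text{on }Q_r,
$$
which proves the claim.

Since $\Lambda(z_i\in Q_1)\ge1/M$, the choice $U=\{i\}$ yields $\delta_1$. If $m(U)\ge\delta_1/4$, then $\ell_U\ge\delta_1/(4e)$ on $Q_1$, and the claim yields $\delta_2$.

(c) Let $F(z_U)=\log\ell(z_U,w)$ for one fixed $w$. Both $F-H_i$ and $\log\ell_U-H_i$ are free of $z_i$.

If $|B|>q$, then $\prod_{b\in B}(I-\mathsf S_b)$ annihilates every function of at most $q$ variables. Expanding $I=\prod_{b\in U}\{\mathsf S_b+(I-\mathsf S_b)\}$ therefore gives $\Pi F=F$. Since $\Pi$ preserves the property of being free of $z_i$, the function $\Pi\log\ell_U-H_i$ is free of $z_i$ as well. All three quantities in (c) thus equal $\kappa_{ij}(H_i)$. ∎

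## Appendix B. Proof of the small-time approximation

We work in the original coordinates. For $\epsilon\in(0,1)$, let $\chi_\epsilon:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\epsilon,\epsilon]$ and zero outside $[-2\epsilon,2\epsilon]$. For nonempty $A\subset U$ put
$$
\mu_A=\prod_{i\in A}\{1-\chi_\epsilon(x_i)\}\prod_{i\in U\setminus A}\chi_\epsilon(x_i)\,\Lambda_U,\qquad
\mu=\sum_{A\ne\emptyset}\mu_A=\Big\{1-\prod_{i\in U}\chi_\epsilon(x_i)\Big\}\Lambda_U .
$$
The total mass $|\mu|$ is at most $C_\epsilon$. The measure $\mu$ need not be uniformly smooth near the coordinate hyperplanes. The next lemma shows that its convolution powers are nevertheless smooth away from them.

**Lemma B.1.** *For $1\le m\le N$, the measure $\mu^{*m}$ is the sum of a measure with density $g_m$, where $\|g_m\|_{C^\beta(\mathbb R^U)}\le C_\epsilon$, and a nonnegative measure carried by $\{\min_i|x_i|\le2m\epsilon\}$. Moreover $g_1=\lambda_U$ on $\{\min_i|x_i|>2\epsilon\}$.*

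*Proof.* Let $B\subset\mathbb R^A$ be a cube of side $\epsilon/2$ on which $|x_i|\ge\epsilon/2$ for all $i\in A$. On $B$, the map $x_A\mapsto y_A$ and the logarithm of its Jacobian have bounded oscillation and bounded derivatives of each fixed order. Lemma A.1(b) and (c) therefore give, for every $w=x_{V\setminus A}$,
$$
\|\lambda(\cdot,w)\|_{C^\beta(B)}\le C_\epsilon\int_BW_A^C\,\lambda(\cdot,w).
$$

Take a smooth partition of unity on $\mathbb R^A$, formed by translates of one function and subordinate to cubes of side $\epsilon/2$. Only cubes of the above kind meet the support of $\prod_{i\in A}\{1-\chi_\epsilon(x_i)\}$. Sum over these cubes and integrate over $w$. By Lemma A.1(a), $\mu_A$ is a mixture, of total weight at most $C_\epsilon$, of measures
$$
f(x_A)\,dx_A\otimes\delta_{w_{U\setminus A}},
$$
where $\|f\|_{C^\beta}\le1$ and $f$ is supported in a cube of side one.

Convolve $m$ such measures, with index sets $A_1,\dots,A_m$ that cover $U$. For each $i\in U$, choose one $l$ with $i\in A_l$, and express the $i$th coordinate of the $l$th summand through the total $x_i$. The density at $x$ is then an integral of a product of translates of the functions $f$, over the remaining variables. These range over a set of volume at most one. So the density has bounded $C^\beta$ norm.

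Let $g_m$ be the density of the sum of $\mu_{A_1}*\dots*\mu_{A_m}$ over all tuples that cover $U$. For any other tuple, some coordinate is at most $2\epsilon$ in absolute value in every summand. Finally, $g_1$ is the density of $\mu_U$, which gives the last claim. ∎

*Proof of Theorem 4.1.* In the original coordinates, $\phi$ is supported in $\{2\delta\le|x_i|\le C\ \forall i\}$ with $2\delta=e^{-8M}$. Its $L^1$ norms in the two coordinate systems are comparable.

Write $X=T_t\mathbf L_U=Y+Y'$. Here $Y'$ is compound Poisson with Lévy measure $t\mu$, and $Y$ is an independent Lévy process with jumps bounded by $2\epsilon$.

*Small jumps.* Let $\gamma=1/(2M)$. By Assumption 3.1(i), the drift of $L_i$, the variance of its Brownian and small-jump parts, and the $\gamma$th moment of its large jumps are bounded. Hence $\mathbb E\sup_{u\le2N}|\mathbf L_U(u)|^\gamma\le C$.

We have $t^{1/\alpha_i}\le h$. Also $Y=X$ on $[0,2N]$ outside an event of probability $C_\epsilon t\le C_\epsilon h^\gamma$. So $Y^*=\sup_{u\le2N}|Y(u)|$ satisfies
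$$
\mathbb E\min(1,\Omega Y^*)\le C_\epsilon(\Omega h)^\gamma,\qquad\Omega\ge1.\tag{B.1}
$$
The strong Markov property and the bound on the jumps give
$$
\mathbb P(Y^*>3\epsilon m)\le\mathbb P(Y^*>\epsilon)^m\le(C_\epsilon h^\gamma)^m.
$$
Fix an integer $m_0\ge N$ with $\gamma m_0\ge\alpha+\beta+q$, and set $\epsilon=\delta/(3m_0)$. Then $\mathbb P(Y^*>\delta)\le Cth^{\beta+q}$ and $2N\epsilon<\delta$.

*Large jumps.* Define the operator $\mathcal Tg(x)=e^{-t|\mu|}\,\mathbb Eg(x-Y(1))$. Condition on the number $m$ of jumps of $Y'$ up to time $j$. The event $m>N$ has probability at most $Ct^{N+1}\le Cth^{\beta+q}$. The term $m=0$ and the second measure in Lemma B.1 can reach the support of $\phi$ only if $Y^*>\delta$. Therefore
$$
\mathbb E\phi(X(j))=\sum_{m=1}^N\frac{(jt)^m}{m!}\int\phi\,\mathcal T^jg_m\,dx+O\big(th^{\beta+q}\|\phi\|_\infty\big).\tag{B.2}
$$
Applying this to $|\phi|$ proves (4.2).

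*Extrapolation.* Let $p_m(u)=\sum_j\omega_jj^mu^j$. Then $p_1(u)=1-(1-u)^{2N}$ and $p_{m+1}(u)=up_m'(u)$. Hence $p_1-1$ and $p_2,\dots,p_N$ are all divisible by $(1-u)^N$. The operator $\mathcal T$ is a contraction in the supremum norm, and $g_1=\lambda_U$ on the support of $\phi$. So (4.1) follows from (B.2) once we show that
$$
\|(I-\mathcal T)^Ng\|_\infty\le Ch^\beta\|g\|_{C^\beta}.\tag{B.3}
$$

Let $f$ be bounded with Fourier transform supported in $\{|u|\le\Omega\}$, where $\Omega\geq1$. Then $\|\nabla f\|_\infty\le C\Omega\|f\|_\infty$, so (B.1) gives
$$
\|(I-\mathcal T)f\|_\infty\le C\min\{1,(\Omega h)^\gamma\}\,\|f\|_\infty .
$$
Since $\mathcal T$ is a convolution, it does not enlarge the Fourier support, and this bound can be iterated.

The Littlewood–Paley decomposition writes $g=\sum_{l\ge0}g^{(l)}$, where $g^{(l)}$ has Fourier support in $\{|u|\le2^{l+1}\}$ and $\|g^{(l)}\|_\infty\le C2^{-l\beta}\|g\|_{C^\beta}$. Because $\gamma N>\beta$,
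$$
\sum_{l\ge0}2^{-l\beta}\min\{1,(2^lh)^{\gamma N}\}\le Ch^\beta .
$$
This proves (B.3). ∎

## Appendix C. Proofs of the upper bounds

### C.1. Proof of Theorem 4.2

We use standard properties of the kernel $D$ (Katznelson, 2004). It satisfies $\|D\|_1\le C$ and $\|D\|_\infty\le C/h$. Its Fourier multipliers lie in $[0,1]$ and vanish beyond $4/h$. Finally, $\|f-D^{\otimes k}*f\|_\infty\le Ch^\beta\|f\|_{C^\beta}$.

In particular each $\phi=\phi_P$ is supported in $Q_7$, with $\|\phi\|_1\le C$ and $\|\phi\|_\infty\le Ch^{1-q}$.

*Integrals.* The characteristic function values used in (4.3), and the numerator and denominator there, are bounded away from zero. By Hoeffding's inequality,
$$
\max_i|\widehat\alpha_i-\alpha_i|\le h^{\beta+1/2}
$$
outside an event of probability $Cd\exp(-cnh^{2\beta+1})$. Condition on a first half-sample for which this holds.

Then $\widehat Z_l(j)$ is distributed as $\mathsf B Z_t(j)$, where $\mathsf B$ keeps the signs and maps $y_i$ to
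$$
y_i+(\widehat\alpha_i/\alpha_i-1)(y_i-\log t).
$$
For small $h$, the inverse of $\mathsf B$ moves points of $Q_7$ by $O(h^\beta)$ and has Jacobian $1+O(h^\beta)$. So $\phi\circ\mathsf B$ is supported in $Q_8$. As $\ell_U$ is Lipschitz there,
$$
\int(\phi\circ\mathsf B)\,\ell_U=\int\phi\,\ell_U+O(h^\beta).
$$
By (4.1), the conditional bias of $\widehat\Lambda(\phi)$ is $O(h^\beta)$.

The estimator $\widehat\Lambda(\phi)$ is an average of $n'$ independent terms, each bounded by $Ch^{1-q-\alpha}$. By (4.2), applied to $|\phi\circ\mathsf B|^2$, their second moments have the same bound. Bernstein's inequality gives
$$
\mathbb P\Big(\Big|\widehat\Lambda(\phi)-\int\phi\,\ell_U\Big|>Ch^\beta\Big)\le C\exp\big(-cnh^{2\beta+\alpha+q-1}\big).
$$
There are at most $C(d/h)^C$ choices of $(U,a,o,P)$. Outside an event of the probability stated in the theorem, all these errors are therefore $O(h^\beta)$. From now on we assume this.

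*Profiles.* Write $f=f_{U,a,o}$ and $e=\widehat f-f$. Since $f\in\mathcal F$, we have $|\int eP|\le Ch^\beta$ for all $P\in\mathcal P_h$. Define
$$
e_{B,\xi}(v_B)=\int e(v)\prod_{b\notin B}e^{2\pi\mathrm i\xi_bv_b/14}\,dv_{B^c},\qquad
\|e\|_*=\max_{|B|\le q-1}\ \sup_\xi\|e_{B,\xi}\|_\infty .
$$
Then $\int eP=(D^{\otimes B}*e_{B,\xi})(u)$. This function of $u$ has a bounded Lipschitz constant, so the bound $Ch^\beta$ extends from the grid to all $u$.

The function $(D^{\otimes k}*e)_{B,\xi}$ equals $D^{\otimes B}*e_{B,\xi}$ times a multiplier in $[0,1]$ that vanishes for $|\xi|>4/h$. Hence $\|D^{\otimes k}*e\|_*\le Ch^\beta$. Adding the approximation error gives
$$
\|e\|_*\le Ch^\beta.\tag{C.1}
$$

The case $B=\emptyset$ bounds every Fourier coefficient of $e$. Since $\|e\|_{\mathbb A}\le 2C_1$, we get $\|e\|_\infty\le C(R^kh^\beta+R^{-\varepsilon})$ for every $R\ge1$. If $h_0$ is small enough, it follows that
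$$
|\widehat m(U)-m(U)|\le\delta_2/4\quad\text{for all }U.\tag{C.2}
$$

*Interactions.* Let $U$ be retained. Then $f$ and $\widehat f$ lie in the convex set
$$
\mathcal F'=\{f'\in\mathcal F:\ f'\ge\delta_2/4\text{ on }[-5,5]^k\}.
$$
Let $\chi'$ be a smooth function with values in $[0,1]$ that equals one on $[-4,4]^k$ and vanishes outside $[-5,5]^k$. On $[-4,4]^k$,
$$
\log\widehat f-\log f=e\,w,\qquad w=\int_0^1(f+ue+1-\chi')^{-1}du .
$$

Consider the Wiener algebra, with norm $\|w\|_{\mathbb W}=\sum_\xi|\tilde w(\xi)|$. Because $\varepsilon>0$, the set $\mathcal F'+1-\chi'$ is compact in this algebra. Its elements are strictly positive, hence invertible by Wiener's lemma. Inversion is continuous, so $\|w\|_{\mathbb W}\le C$.

Expanding a factor $w'$ in its Fourier series shows that $\|ew'\|_*\le\|e\|_*\|w'\|_{\mathbb W}$. Now let $a\in A$ and $|A|\le q$, and evaluate
$$
\mathsf S_{U\setminus A}(\log\widehat\ell_{U,a}-\log\ell_U)
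$$
at a point with $|y_a|\le 2$ and $|y_b|\le1$ for $b\neq a$. The result is an integral of $ew$ against a product of translates of $\theta$. Only arguments in $[-4,4]^k$ occur, and the at most $q-1$ variables $v_{A\setminus \{a\}}$ are held fixed. The product of translates has bounded Wiener norm, so by (C.1) the integral is $O(h^\beta)$. The case $A=\emptyset$ follows from $\mathsf S_U=\mathsf S_a\mathsf S_{U\setminus \{a\}}$.

Thus $\sup_{Q_1}|\widehat F_U-\Pi\log\ell_U|\le Ch^\beta$. By Lemma 4.1(c), we can choose $C_2$ so that
$$
|\kappa_{ij}(\widehat F_U)-\kappa_{ij}|\le\rho\quad\text{for all retained }U\supset\mathrm{cl}(i)\text{ and all }j\in U\setminus\{i\}.\tag{C.3}
$$

*Neighborhoods.* By Lemma 4.1(b), (C.2) and (C.3), the set $\mathrm{ne}(i)$ is admissible.

Let $S$ be any admissible set. Then $m(S\cup\{i\})\ge\delta_1/4$, so $U=S\cup\mathrm{cl}(i)$ satisfies $m(U)\ge\delta_2$ and is retained. A node $j\in\mathrm{ne}(i)\setminus S$ would have $\kappa_{ij}(\widehat F_U)\ge\kappa-\rho>\rho$, contradicting admissibility. So every admissible set contains $\mathrm{ne}(i)$, and $\widehat G=G$. ∎

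### C.2. Proof of Theorem 4.3

*The class.* We first show that $\mathcal H(d,\kappa)$ satisfies Assumption 3.1 with $q=\beta=2$ and a larger $M$. Condition (ii) follows from (2.2), and (iv) follows from the normality in Example 2.1.

For (iii), note that $\Theta_{ii}\le sM$, so it suffices to bound $b_i$. Take $k\in\mathrm{ne}(i)$. The derivative of (2.2) in $\tilde y_i$ vanishes at the conditional mean given $y_k$, so
$$
b_i=-\tfrac12\sum_{j\in\mathrm{cl}(i)}\Theta_{ij}\Gamma_{jk}.
$$
Since $\sqrt\Gamma$ is a metric, $\Gamma_{jk}\le4M$ in this sum.

Changing $y_i$ and $y_j$ in (2.2) gives $\kappa_{ij}\ge4|\Theta_{ij}|$. Changing the two signs gives $\kappa_{ij}\ge8|\psi_{ij}|-C|\Theta_{ij}|$. Hence $\kappa_{ij}\ge c_1\kappa$ on every edge.

Run Steps 1 and 2 with $h=h_0$. By Section C.1, (C.2) holds outside an event of probability $Cd^Ce^{-cn}$. It remains to estimate $\log\ell_U$ for the sets with $m(U)\ge\delta_2/4$.

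*A compact parameter set.* Fix such a $U$ and a node $a\in U$, and write $v=y_{U\setminus \{a\}}-y_a\mathbf 1$. By Example 2.1,
$$
\log\ell_U(o,y)=-y_a+A_o+B_o^\top v-\tfrac12v^\top\Xi v\tag{C.4}
$$
with $\Xi$ positive definite. For $y_a=0$ this polynomial is bounded on $[-5,5]^k$, by Lemma 4.1(a) and the bound on $m(U)$. So its coefficients are bounded.

Moreover $\int\ell_U(o,0,v)\,dv\le M$, which gives $\delta_2/4\le M(\det\Xi)^{1/2}$. Thus $\Xi\succeq cI$. The parameter $\vartheta=(\alpha_U,\tau_U,\Sigma_U,A,B,\Xi)$ therefore lies in a fixed compact set $\mathcal C$, on which $\Xi\succeq cI$ and the bounds on $\alpha_i,\tau_i,\Sigma_{ii}$ in Assumption 3.1(i) hold.

*Identifiability.* In the variables $u_i=\log|x_i|$, consider the Lévy density and its derivatives in $\vartheta$, multiplied by $1\wedge|x|^2$. They are $O(e^{-c|u|})$ locally uniformly in $\vartheta$, because $\alpha_i<2$ and $\Xi$ is positive definite. Hence the characteristic function $\varphi_\vartheta$ of $\mathbf L_U(1)$ is continuously differentiable in $\vartheta$ at every frequency.

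The map $\vartheta\mapsto\varphi_\vartheta$ is injective on $\mathcal C$. The law determines the triplet, the marginal tails of the Lévy measure determine $\alpha_U$, and then (C.4) determines the remaining coefficients.

Its derivative is injective too. Suppose that a directional derivative of $\varphi_\vartheta$ vanishes at all frequencies. In the differentiated Lévy–Khintchine formula, move the negative parts of $\dot\Sigma_U$ and $\dot\lambda_U$ to the other side. Uniqueness of the triplet gives $\dot\tau_U=0$, $\dot\Sigma_U=0$ and $\dot\lambda_U=0$. The derivatives of $\Lambda(x_i>u)=c_i^+u^{-\alpha_i}$ at $u=1$ and $u=2$ then vanish, so $\dot\alpha_U=0$. Now (C.4) shows that the direction is zero.

It follows that there are finitely many frequencies $u^{(1)},\dots,u^{(p)}$ with
$$
|\vartheta-\vartheta'|\le C\max_{l\le p}\big|\varphi_\vartheta(u^{(l)})-\varphi_{\vartheta'}(u^{(l)})\big|,\qquad\vartheta,\vartheta'\in\mathcal C.\tag{C.5}
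$$
Otherwise, take a dense sequence of frequencies and, for each $p$, a pair that violates (C.5) with $C=p$. Along a subsequence, the pairs and their normalized differences converge. Distinct limits contradict injectivity, and a common limit contradicts injectivity of the derivative.

*Estimation.* Let $\widehat\vartheta\in\mathcal C$ minimize the largest distance to the empirical characteristic function at these frequencies. By (C.5) and Hoeffding's inequality,
$$
\mathbb P(|\widehat\vartheta-\vartheta|>u)\le Ce^{-cnu^2}.
$$
Let $\widehat F_U$ be (C.4) evaluated at $\widehat\vartheta$, and let $\rho=c_1\kappa/3$. By Lemma 4.1(c) and a union bound over $U$, (C.3) holds outside an event of probability $Cd^Ce^{-cn\kappa^2}$. The last part of Section C.1 then gives $\widehat G=G$.

Finally, let $U=\mathrm{cl}(i)$ and $j\in\mathrm{ne}(i)$. Then $\Theta_{ij}=-\partial_{y_i}\partial_{y_j}\log\ell_U$. Up to a factor depending only on $o_a$, the integral $\int\ell_U(o,0,v)\,dv$ is the marginal Ising probability of $o$. Its log odds ratio in $(o_i,o_j)$ is therefore $8\psi_{ij}$. Both expressions are Lipschitz functions of $\vartheta\in\mathcal C$. We evaluate them at $\widehat\vartheta$ on the estimated edges and set the other off-diagonal entries to zero. A union bound completes the proof. ∎

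## Appendix D. Proofs of the information bounds

In all models of Section 5, the laws of $\mathbf L_{V\setminus\{1\}}$ and of $(L_1,L_2)$ are the same as under the null model. For (5.1), the first claim follows by integrating over $\xi$, since $\int\theta''=0$. The second follows by summing over $o_3$. For the parametric alternative both hold by construction.

Order the jumps on $[0,1]$ by the absolute value $r_k$ of their second coordinate. Then $r_k=(t_k/2)^{-1/\alpha}$, where $t_1<t_2<\cdots$ are the points of a unit Poisson process. By stability, the jumps divided by $r_k$ are i.i.d. and independent of $r=(r_k)$. Let $\xi_k$ be their first coordinates.

The pair $(L_1,L_2)$ is symmetric, so the series representation of LePage, Woodroofe and Zinn (1981) gives
$$
X:=L_1(1)=\sum_kr_k\xi_k .
$$
In all models, the increment $\mathbf L(1)$ is the same function of $X$ and of the jumps of the other components. By data processing, it suffices to bound divergences for this larger observation.

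### D.1. Proof of Proposition 5.1

(a) The perturbation $h^\beta o_3w\eta_b(\xi)$ is invariant under $y\mapsto y+u\mathbf 1$. It is $O(h^\beta)$ and has bounded $C^\beta$ norm. On each orthant it depends only on $y_1,\dots,y_q$. Completing a group to a clique gives degrees at most $q'\le s$. So Assumption 3.1 holds for $M\ge M_0$. The tree edges have strength $4+O(h^\beta)$.

Let $i<j$ be a pair in the group that is not a tree edge, so that $j\ge3$. Start from the point with positive signs, $y_1=\alpha\log b$ and all other $y_l=0$. There the perturbation is of exact order $h^\beta$.

If $q\ge3$, change $y_i$ to $-1$ and $y_j$ to $1$. The perturbation vanishes at the other three corners. If $q=2$, then $(i,j)=(1,3)$, and we change $y_1$ to $-1$ and flip $o_3$. The perturbation takes opposite values at two corners and vanishes at the other two. In both cases $\kappa_{ij}\ge ch^\beta$.

(b) *Expansion.* Let $\sigma_k$ and $w_k$ be the values of $o_3$ and $w$ for the $k$th jump. Let $\mathcal G$ be generated by the jumps of $\mathbf L_{V\setminus\{1\}}$ with the signs $\sigma_k$ removed. Under the null model, $\mathcal G$, $(\sigma_k)$ and $(\xi_k)$ are independent. The $w_k$ are i.i.d. and independent of $r$, with $\mathbb E_0w_k^2\le Ch^{q-2}$.

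Averaging over $o_3$ removes the perturbation. Hence the likelihood ratio of $\mathcal G$, all the $\xi_k$, and $\sigma_1,\dots,\sigma_p$ is $\prod_{k\le p}\{1+h^\beta\sigma_kw_k\eta_b(\xi_k)\}$. That of $(\mathcal G,X,\sigma_1,\dots,\sigma_p)$ is therefore
$$
R_b^{(p)}=1+\sum_{\emptyset\ne A\subset\{1,\dots,p\}}h^{\beta|A|}\prod_{k\in A}\sigma_kw_k\ \mathbb E_0\Big[\prod_{k\in A}\eta_b(\xi_k)\ \Big|\ r,X\Big].
$$
Let $f_A=\sum_ba_b\prod_{k\in A}\eta_b(\xi_k)$, and assume $\sum_b a_b^2=1$. Products of signs over different sets are orthogonal, so
$$
\mathbb E_0\Big(\sum_ba_b(R_b^{(p)}-1)\Big)^2\le\sum_{A\ne\emptyset}(Ch^{2\beta+q-2})^{|A|}\ \mathbb E_0\big(\mathbb E_0[f_A\mid r,X]^2\big),\tag{D.1}
$$
where the sum runs over finite sets of positive integers.

*Smoothing by the other jumps.* Fix $r$ and a set $A$ with $|A|=m$. We claim that
$$
\mathbb E_0\big(\mathbb E_0[f_A\mid r,X]^2\ \big|\ r\big)\le\prod_{k\in A}Ch\min\{1,(hr_k/r_{3m})^4\}.\tag{D.2}
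$$

Put $\bar\eta_b(\xi)=\theta((\xi-b)/h)/g(\xi)$. The density $g$ is smooth and has finite Fisher information. For smooth compactly supported $F$, integration by parts in a single variable gives
$$
\mathbb E_{\xi_k}[\eta_b(\xi_k)F(X)]=(hr_k)^2\,\mathbb E_{\xi_k}[\bar\eta_b(\xi_k)F''(X)],
$$
$$
\mathbb E_{\xi_l}[F'(X)]=-r_l^{-1}\,\mathbb E_{\xi_l}[(g'/g)(\xi_l)F(X)].
$$
Apply the first identity for each $k\in A'=\{k\in A:hr_k<r_{3m}\}$. Then remove the $2|A'|$ derivatives with the second identity, using each index of a set $I\subset\{1,\dots,3m\}\setminus A$ of size $2|A'|$ once. We obtain $\mathbb E_0[f_AF(X)\mid r]=\mathbb E_0[\bar f_AF(X)\mid r]$, where
$$
\bar f_A=\prod_{k\in A'}(hr_k)^2\ \prod_{l\in I}\frac{(g'/g)(\xi_l)}{r_l}\ \sum_ba_b\prod_{k\in A'}\bar\eta_b(\xi_k)\prod_{k\in A\setminus A'}\eta_b(\xi_k).
$$
So $f_A$ and $\bar f_A$ have the same conditional expectation given $(r,X)$.

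The terms for different $b$ have disjoint supports. Each $\eta_b$ and $\bar\eta_b$ has second moment at most $Ch$, and $r_l\ge r_{3m}$ for $l\in I$. Thus the second moment of $\bar f_A$ is bounded by the right side of (D.2), which proves the claim.

*Summation.* Let $\Upsilon_m=\sum_k\min\{1,(hr_k/r_{3m})^4\}$. By (D.2), the right side of (D.1) is at most
$$
\sum_{m\ge1}(Ch^{2\beta+q-1})^m\ \frac{\mathbb E\,\Upsilon_m^m}{m!}.\tag{D.3}
$$

Since $4/\alpha>2$, we have $\Upsilon_m\le3m+\sum_{k>3m}(t_{3m}/t_k)^2$. The exponential formula for Poisson processes and the bound $e^u-1\le2u$ on $[0,1]$ give
$$
\mathbb E[e^{\Upsilon_m/4}\mid t_{3m}]\le e^{3m/4+t_{3m}/2}.
$$
As $\mathbb Ee^{t_{3m}/2}=2^{3m}$, it follows that $\mathbb E\,\Upsilon_m^m/m!\le4^m\,\mathbb Ee^{\Upsilon_m/4}\le C^m$.

For $m=1$ we need a sharper bound. The ratio $t_1/t_3$ has density at most $2$, and $\mathbb E\sum_{k>3}(t_3/t_k)^2=\mathbb Et_3=3$. Hence
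$$
\mathbb E\,\Upsilon_1\le6\int_0^1\min(1,h^4u^{-4/\alpha})\,du+3h^4\le Ch^\alpha .
$$
For small $h$, the terms with $m\ge2$ in (D.3) sum to $O(h^{2(2\beta+q-1)})$. Since $2\beta+q-1>\alpha$, the whole sum is at most $Ch^{2\beta+\alpha+q-1}$, uniformly in $p$.

In particular, each martingale $(R_b^{(p)})_p$ is bounded in $L^2$. Its limit is the likelihood ratio of $(\mathcal G,X,(\sigma_k))$, and the limits obey the same bound. Taking conditional expectations given $\mathbf L(1)$ proves (b). ∎

### D.2. Proof of Proposition 5.2

Let $u_k$ and $u_k'$ be the values of $y_1-y_2+1/2$ and $y_3-y_2+1/2$ for the $k$th jump. They are standard normal, with correlation $\kappa$ under the alternative and $0$ under the null model.

Condition on $r$. The signs $o_2,\dots,o_d$ and the remaining edge differences have the same law in both models, and they are independent of $((u_k'),X)$. The null law of $((u_k'),X)$ is the product of its two margins under the alternative. It is therefore enough to prove, under the alternative and uniformly in $r$ and $p$, the mutual information bound
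$$
I(u'_1,\dots,u'_p;X)\le C\kappa^2 .
$$

With independent standard normal variables $Z_k,Z_k',Z_k''$, write
$$
u_k=(Z_k+Z_k')/\sqrt2,\qquad u_k'=\sqrt2\,\kappa Z_k+\sqrt{1-2\kappa^2}\,Z_k''.
$$
The Ornstein–Uhlenbeck kernel with correlation $\varrho$ contracts relative entropy with respect to the standard normal law by the factor $\varrho^2$, in every dimension. This is the integrated form of the logarithmic Sobolev inequality of Gross (1975); see Erkip and Cover (1998) for its use with mutual information. Applying it to the conditional law of $(Z_1,\dots,Z_p)$ given $X$ yields
$$
I(u'_1,\dots,u'_p;X)\le2\kappa^2\,I(Z_1,\dots,Z_p;X).\tag{D.4}
$$

Let $\mathsf h$ denote differential entropy, and let $v=\sum_kr_k^2<\infty$. The normal law maximizes entropy for a given variance, so
$$
\mathsf h(X)\le\tfrac12\log(2\pi e\,v\,\mathbb E\xi_1^2).
$$

We can write $\xi_k=e^{Z_k/(\sqrt2\alpha)}\xi_k'$, where the $\xi_k'$ are i.i.d. symmetrized lognormal variables independent of $(Z_k)$. Conditioning reduces entropy, and so does removing an independent summand. For every $p'\ge p$, the entropy power inequality (Cover and Thomas, 2006, Chapter 17) and Jensen's inequality therefore give
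$$
\mathsf h(X\mid Z_1,\dots,Z_p)\ \ge\ \mathsf h(\xi_1')+\tfrac12\,\mathbb E\log\sum_{k\le p'}r_k^2e^{\sqrt2Z_k/\alpha}\ \ge\ \mathsf h(\xi_1')+\tfrac12\log\sum_{k\le p'}r_k^2 .
$$
Letting $p'\to\infty$ and subtracting, we obtain
$$
I(Z_1,\dots,Z_p;X)\le\tfrac12\log(2\pi e\,\mathbb E\xi_1^2)-\mathsf h(\xi_1').
$$
This constant depends only on $\alpha$, and (D.4) completes the proof. ∎
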